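\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}
\title{Low-Rank Phase Retrieval from a Single Fourier Pattern:\\ Optimal Sampling and Sharp Stability}
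\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times m$ image $X_0$ of rank $r$ from noisy magnitudes $y=|\cA(X_0)|+\eta$ of its two-dimensional Fourier transform, with no mask and no reference signal. The image has Gaussian factors, and $2\le r\le\min\{m,n\}^{c_0}$ for a constant $c_0>0$. We give an explicit set of $p=O((m+n)r)$ frequencies on which the rank-constrained amplitude least squares model is exact and stable. We also give a polynomial-time algorithm with the same guarantee. The number of measurements is optimal up to a constant. The noise amplification is polynomial throughout this range of ranks. When $r\gtrsim\log^2(m+n)$, the error is $O(\sqrt{m+n}\,\|\eta\|_2/\sqrt p)$, and we prove that no estimator can improve this order, even from the whole Fourier pattern. The main step shows that an unknown $r$-dimensional subspace of $\C^{O(r)}$ can be learned from the moduli of random vectors in it, with a stability constant independent of $r$.
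\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

\subsubsection{Low-rank phase retrieval}
Let $\mathbb F\in\{\R,\C\}$ and let $X_0\in\mathbb F^{n\times m}$ have rank $r$. Low-rank phase retrieval asks for $X_0$ given
\[
y=|\cA(X_0)|+\eta\in\R^p,
\]
where $\cA$ is linear and $\eta$ is noise. Ge and Xu \cite{GX} analyzed the model
\begin{equation}\label{model}
\argmin_{\mathrm{rank}(X)\le r}\ \||\cA(X)|-y\|_2 .
\end{equation}
For a real Gaussian operator with $p\gtrsim(m+n)r$, they proved that its error is $O(\|\eta\|_2/\sqrt p)$ and that this bound is tight.

This leaves two questions. Do $O((m+n)r)$ magnitudes suffice for the Fourier transform, which is the operator realized in a diffraction experiment? And can $X_0$ be computed in polynomial time from so few magnitudes? We answer both positively for random images.

\subsubsection{Fourier measurements}
Write $[n]=\{1,\dots,n\}$. Let $F_n\in\C^{2n\times n}$ have entries $e^{-\pi\ii ka/n}$, so that $F_n^*F_n=2nI$. The twice oversampled Fourier transform of $X$ is $F_nXF_m^\top$. For a set $\Omega\subset[2n]\times[2m]$ of $p$ frequencies, put
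\[
\cA(X)=\big((F_nXF_m^\top)_{kl}\big)_{(k,l)\in\Omega}.
\]
The measurement matrices have entries of modulus one, which matches the normalization in \cite{GX}.

The magnitudes cannot distinguish $X$ from a unimodular multiple of $X$, or from its twin $X^\#$, defined by $X^\#_{ab}=\overline{X_{n+1-a,\,m+1-b}}$. We therefore measure the error by
\[
\dist(X,X_0)=\min_{|\omega|=1}\min\big\{\|X-\omega X_0\|_F,\ \|X-\omega X_0^\#\|_F\big\}.
\]
Rank one has to be excluded. In that case the problem splits into two one-dimensional Fourier phase retrieval problems, and these have exponentially many solutions.

\subsection{Our Contributions}

Fix a failure probability $\delta\in(0,1)$. The positive constants $c,C,c_0,C_0$, and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, depend only on $\delta$. The values of $c$ and $C$ may change from line to line.

\begin{definition}\label{def}
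A \emph{Gaussian image of rank $r$} is a matrix $X_0=UV^\top$, where $U\in\mathbb F^{n\times r}$ and $V\in\mathbb F^{m\times r}$ have independent standard Gaussian entries.

Let $I_t=\{2,4,\dots,2t\}$, let $s=C_0r$ with $C_0$ a large integer, and let $q=\lfloor\sqrt{\min\{m,n\}}\rfloor$. The \emph{cross} is the frequency set
\[
\Omega=([2n]\times I_s)\cup(I_s\times[2m])\cup(I_q\times I_q).
\]
\end{definition}

The cross consists of two \emph{strips} of $s$ lines each and a small \emph{corner}. We work in the range
\begin{equation}\label{range}
2\le r\le\min\{m,n\}^{c_0},
\end{equation}
where the cross has $p\asymp(m+n)r$ elements. Set
\[
\kappa=\begin{cases}\sqrt{m+n},& r\ge C\log^2(m+n),\\ (m+n)^{C},&\text{otherwise.}\end{cases}
\]

\subsubsection{Rank-constrained least squares model}

\begin{thm}\label{thm:ls}
Assume \eqref{range}. Let $\Omega$ be the cross and let $X_0$ be a Gaussian image of rank $r$. With probability at least $1-\delta$, the following holds for all $\eta$ with $\|\eta\|_2\le c\sqrt r\,\|X_0\|_F$. Every $\hat X\in\C^{n\times m}$ of rank at most $r$ with $\||\cA(\hat X)|-y\|_2\le\|\eta\|_2$, and in particular every solution of \eqref{model}, satisfies
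\[
\dist(\hat X,X_0)\lesssim\kappa\,\frac{\|\eta\|_2}{\sqrt p}.
\]
\end{thm}

No incoherence or norm constraint is imposed on $\hat X$. The factor $\sqrt{m+n}$ is absent for Gaussian operators. The next theorem shows that it is unavoidable for Fourier measurements.

\begin{thm}\label{thm:lower}
Let $m+n\ge C$, let $\Omega\subset[2n]\times[2m]$ be any set of $p\ge1$ frequencies, and let $X_0$ be a Gaussian image of any rank. Let $y\mapsto\hat X(y)$ be any estimator, and let $0<\varepsilon\le(m+n)^{-1/2}$. With probability at least $0.45$, there is a noise vector $\eta$ such that
\[
\frac{\|\eta\|_2}{\sqrt p}\le\varepsilon\|X_0\|_F
\qquad\text{and}\qquad
\dist\big(\hat X(|\cA(X_0)|+\eta),X_0\big)\gtrsim\sqrt{m+n}\;\varepsilon\|X_0\|_F .
\]
\end{thm}

On the cross, $\varepsilon=(m+n)^{-1/2}$ corresponds to $\|\eta\|_2\asymp\sqrt r\|X_0\|_F$. Thus Theorem \ref{thm:ls} covers noise up to the order at which every estimator has constant relative error.

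\subsubsection{Recovery in polynomial time}

\begin{thm}\label{thm:alg}
Assume \eqref{range}. Let $\Omega$ be the cross and let $X_0$ be a Gaussian image of rank $r$. There is an algorithm that takes $y$, $r$ and an accuracy $\tau\in(0,1)$, runs in time polynomial in $m$, $n$ and $\log(1/\tau)$, and returns a matrix $\hat X$. With probability at least $1-\delta$ over $X_0$,
\[
\dist(\hat X,X_0)\lesssim\kappa\,\frac{\|\eta\|_2}{\sqrt p}+\tau\|X_0\|_F\qquad\text{for all }\eta\in\R^p .
\]
\end{thm}

We count real arithmetic operations, and we treat singular value decompositions and bounded semidefinite programs as polynomial-time primitives. The analysis uses a semidefinite solution only through its feasibility and objective value, so inexact solutions act as additional noise.

\begin{remark}
Rank-$r$ matrices have $r(m+n-r)$ degrees of freedom over $\mathbb F$, so the order of $p$ is optimal. Some assumption on $X_0$ is necessary, because Fourier magnitudes do not determine every low-rank image. We have not optimized $c_0$, and we do not determine the sharp noise amplification when $r\ll\log^2(m+n)$.
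\end{remark}

The proofs use the fact that $X\mapsto F_nXF_m^\top$ preserves rank. A strip therefore consists of many vectors from one unknown $r$-dimensional subspace of $\C^s$, each seen only in modulus. The squared moduli form a matrix of rank $\min\{s,r^2\}$, so linearization needs $s\ge r^2$ and $p\gtrsim(m+n)r^2$. We show that $s=O(r)$ lines determine the strip up to row and column phases, with a constant Lipschitz bound (Propositions \ref{prop:rigid} and \ref{prop:strip}). The finite support of the image then determines the remaining phases, at the cost of the factor $\kappa$.

\subsection{Related Work}

\subsubsection{Fourier phase retrieval}
A generic image is determined by its complete oversampled Fourier magnitudes \cite{Hayes}. From exact and complete data it can be computed by polynomial factorization \cite{IL}. The ill-conditioning of the problem is studied in \cite{BEGM}. For certain random sparse signals, efficient recovery without masks is proved in \cite{JOH}. The guarantees for PhaseLift in \cite{GKK,HL} use several random masks and more measurements than pixels. We know of no earlier guarantee for recovering a low-rank image from a subsample of one unmasked pattern.

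\subsubsection{Low-rank phase retrieval}
The model of \cite{VNE} measures each column with its own Gaussian matrix. The algorithm analyzed in \cite{NV} needs a number of measurements that is at least quadratic in $r$.

Lee, Bahmani, Eldar and Romberg \cite{LBER} obtain nearly optimal sample bounds for a convex program that is given an anchor close to $X_0$. They construct the anchor for rank-one matrices under random rank-one measurements. For Gaussian measurements and general rank, their construction needs a prior estimate of the row space.

Ge and Xu \cite{GX} reach $p\asymp(m+n)r$ for Gaussian operators, without an algorithm. Theorems \ref{thm:ls} and \ref{thm:alg} reach this order for a deterministic Fourier operator, and in polynomial time.

\subsubsection{Sources of the techniques}
Several ingredients are classical.
\begin{itemize}
\item Recovering vectors from the moduli of their inner products is the subject of Wigner's theorem. The triple products used below are Bargmann's invariants \cite{Bar}. Robust statements of this type occur in quantum self-testing \cite{MO}.
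\item The use of third-order intensity correlations to obtain phases goes back to Gamo \cite{Gamo}.
\item Fixing a common unknown phase function through a support constraint is the idea of vectorial phase retrieval \cite{RDN}, where the interfering combinations are known. It is related to the cross-relation method \cite{XLTK}.
\item Our subroutines include PhaseLift \cite{CL}, a relaxation of PhaseCut type \cite{WAM}, and the skeleton decomposition \cite{GTZ}.
\end{itemize}

\section{Preliminaries}

\subsection{Notation and the Transformed Factors}

The letters $D,D',D_1,\dots$ denote diagonal unitary matrices, while $D_\psi=\diag(\psi)$ for an arbitrary vector $\psi$. The letters $\Theta,\Theta'$ denote real diagonal matrices. We write $\odot$ for the entrywise product and $\sgn z=z/|z|$, with $\sgn0=1$. The orthogonal projector onto $\cW$ is $P_\cW$, and $P_\cW^\perp=I-P_\cW$. Orthogonality to a real subspace refers to $\re\langle\cdot,\cdot\rangle$. For vectors, matrices and subspaces, respectively, set
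\begin{gather*}
d_0(w,z)=\min_{|\omega|=1}\|w-\omega z\|_2,\qquad
d(W,Z)=\min_{D,D'}\|W-DZD'\|_F,\\
d(\cW,\cU)=\min_D\|P_\cW-DP_\cU D^*\|_F .
\end{gather*}

The constant $C_0$ is chosen first and $c_0$ last. Since $r\ge2$, condition \eqref{range} lets us assume that $m$, $n$ and $q$ exceed any fixed power of $s$. We intersect a bounded number of events of probability at least $1-\delta$, and rescale $\delta$ at the end.

Put $\widehat U=F_nU/\sqrt n$ and $\widehat V=F_mV/\sqrt m$. The rows of $F_n$ with indices $2l$, $1\le l<n/2$, together with their conjugates, are mutually orthogonal. For both choices of $\mathbb F$, the corresponding rows of $\widehat U$ are therefore independent standard \emph{complex} Gaussian vectors. The same holds for $\widehat V$.

Let $A,B\in\C^{s\times r}$ consist of the rows of $\widehat U,\widehat V$ indexed by $I_s$. The normalized pattern, its two strips and their intersection are
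\[
M=\frac{F_nX_0F_m^\top}{\sqrt{nm}}=\widehat U\widehat V^\top,\qquad
M_1=\widehat UB^\top,\qquad M_2=A\widehat V^\top,\qquad G=AB^\top .
\]
Standard Gaussian estimates give, with probability at least $1-\delta$ and for all $j\le r$,
\begin{equation}\label{sv}
\begin{gathered}
\sigma_j(\widehat U)\asymp\sqrt n,\qquad\sigma_j(\widehat V)\asymp\sqrt m,\qquad
\sigma_j(A),\sigma_j(B)\in[\sqrt s/2,\,2\sqrt s],\\
\|X_0\|_F\asymp\sqrt{nmr},\qquad\|\cA(X_0)\|_2\asymp\sqrt p\,\|X_0\|_F .
\end{gathered}
\end{equation}
We assume \eqref{sv} from now on, except in the proof of Theorem \ref{thm:lower}. Let $b_i$ be the rows of $B$ and let $\cU$ be its column space. Every statement about $(B,\widehat U,n)$ also holds for $(A,\widehat V,m)$.

\subsection{Phase Retrieval in a Known Subspace}

\begin{lemma}[{\cite[Theorem 1.3]{CL}}]\label{lem:CL}
There are absolute constants $C,c$ such that, if $s\ge Cr$, then with probability at least $1-Ce^{-cs}$,
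\[
\|H-xx^*\|_F\le\frac Cs\sum_{i=1}^s|b_i(H-xx^*)b_i^*|\qquad\text{for all }x\in\C^r,\ H\succeq0 .
\]
\end{lemma}
This is the cited theorem applied to the data $b_iHb_i^*$, for which $H$ is a minimizer.

For a subspace $\cW\subset\C^s$ and $y\in\R^s$, define $\Dec(\cW,y)\in\cW$ as follows. Minimize $\|\diag H-y\odot y\|_1$ over all $H\succeq0$ with range in $\cW$. Return a vector $\tilde w$ such that $\tilde w\tilde w^*$ is a best rank-one approximation of the minimizer.

\begin{lemma}\label{lem:dec}
Assume the event of Lemma \ref{lem:CL}. Let $\dim\cW=r$ and $d(\cW,\cU)\le c/\sqrt s$. For all $z\in\C^s$, $w\in\cW$ and $y\in\R^s$,
\begin{align}
d_0(w,z)&\lesssim\||w|-|z|\|_2+\|P_\cW^\perp z\|_2,\label{pr1}\\
d_0(\Dec(\cW,y),z)&\lesssim\|y-|z|\|_2+\|P_\cW^\perp z\|_2 .\label{pr2}
\end{align}
If $z,g\in\cU$, $z$ has no zero entry and $\im\langle z,g\rangle=0$, then
\begin{equation}\label{pr3}
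\|g\|_2\lesssim\|\re(\overline{\sgn z}\odot g)\|_2 .
\end{equation}
All constants in this lemma are absolute.
\end{lemma}

\begin{proof}
Suppose first that $\cW=D\cU$. Lemma \ref{lem:CL} and \eqref{sv} give
\begin{equation}\label{lift}
\|H-ww^*\|_F\le C\|\diag(H-ww^*)\|_1
\end{equation}
for $w\in\cW$ and $H\succeq0$ with range in $\cW$. A general $\cW$ equals $QD\cU$ with $Q$ unitary and $\|Q-I\|\le2c/\sqrt s$. Since $\|\diag(QNQ^*-N)\|_1\le4c\|N\|_F$ for every $N$, inequality \eqref{lift} persists with $2C$ in place of $C$.

We use two elementary inequalities:
\[
d_0(w,z)(\|w\|_2+\|z\|_2)\le2\|ww^*-zz^*\|_F,\qquad
\||z|^2-y\odot y\|_1\le\||z|-y\|_2(\|z\|_2+\|y\|_2).
\]
For $z\in\cW$, these and \eqref{lift} give \eqref{pr1}. With $e=\|y-|z|\|_2$ and $t=d_0(\Dec(\cW,y),z)$, they also give $t\max\{t,\|z\|_2\}\lesssim e(\|z\|_2+e)$. Hence $t\lesssim e$. For general $z$, apply these bounds to $P_\cW z$.

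Finally, \eqref{pr3} follows from \eqref{pr1} by taking $w=z+tg$ and letting $t\to0$.
\end{proof}

\subsection{Geometry of a Gaussian Subspace}

The real subspace $\mathcal N=\{BN+\ii\Theta B:N\in\C^{r\times r}\}$ consists of the infinitesimal changes of basis and of row phases. For $a\in\C^r$ and $\Delta\in\C^{s\times r}$, define
\[
Q_a(\Delta)=\min_{g\in\cU}\big\|\re\big(\overline{\sgn(Ba)}\odot(\Delta a+g)\big)\big\|_2^2 .
\]
This real quadratic form measures the first-order change of $|Ba|$ in the direction $\Delta$ that cannot be absorbed by changing $a$.

\begin{lemma}\label{lem:geo}
If $C_0$ is large enough, then with probability at least $1-\delta$, for all $\Delta\perp\mathcal N$ and all $\psi\in\C^s$,
\begin{gather}
\E_a\,Q_a(\Delta)\gtrsim\|\Delta\|_F^2,\label{geo1}\\
\|P_\cU^\perp D_\psi B\|_F\gtrsim\min_{\alpha\in\C}\|(D_\psi-\alpha I)B\|_F,\qquad
\|P_\cU^\perp D_\psi\bar B\|_F\gtrsim\|D_\psi\bar B\|_F .\label{geo2}
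\end{gather}
Here $a$ is a standard complex Gaussian vector.
\end{lemma}
\begin{proof}
See Appendix \ref{app:geo}.
\end{proof}

For a Hermitian matrix $\Sigma$, let $\iota(\Sigma)$ be the list of all the numbers $\Sigma_{ii}$, $|\Sigma_{ij}|^2$ and $\re(\Sigma_{ij}\Sigma_{jk}\Sigma_{ki})$.

\begin{lemma}\label{lem:gram}
Let $\Sigma=BB^*$. With probability at least $1-\delta$, every entry satisfies $|\Sigma_{ij}|\ge s^{-O(1)}$, and the following hold for all $\epsilon\le s^{-C}$.

$\mathrm{(I)}$ Every Hermitian $\Sigma'$ with $\|\iota(\Sigma')-\iota(\Sigma)\|_\infty\le\epsilon$ is within $s^{O(1)}\epsilon$ of some $D\Sigma D^*$ or $D\bar\Sigma D^*$.

$\mathrm{(II)}$ A matrix with this accuracy can be computed in polynomial time from any list that is within $\epsilon$ of $\iota(\Sigma)$.
\end{lemma}

\begin{proof}
Conjugate by a diagonal unitary so that $\Sigma_{1i}>0$, and put $\theta_{ij}=\arg\Sigma_{ij}$. For distinct $i,j,k\ge2$, the angles $\theta_{ij}$ and $\theta_{jk}+\theta_{ki}$ are the arguments of $\Sigma_{1i}\Sigma_{ij}\Sigma_{j1}$ and $\Sigma_{1j}\Sigma_{jk}\Sigma_{ki}\Sigma_{i1}$.

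The imaginary parts of these products, and the numbers $|\Sigma_{ij}|^2$, are homogeneous polynomials of degree at most $8$ in standard real Gaussians. Their coefficients lie in $2^{-4}\mathbb Z$. They are nonzero because $r\ge2$: take $b_1=(1,0)$, $b_i=b_k=(1,1)$ and $b_j=(1,\ii)$. Their $L^2$ norms are therefore bounded below. For such polynomials, the Carbery--Wright inequality \cite{CW} states that $\mathbb P(|f|\le t\|f\|_{L^2})\le Ct^{1/8}$. By a union bound, all of $|\Sigma_{ij}|$, $|\sin\theta_{ij}|$ and $|\sin(\theta_{jk}+\theta_{ki})|$ are at least $s^{-O(1)}$.

The list now gives $|\Sigma_{ij}|$, $\cos\theta_{ij}$ and $\cos(\theta_{ij}+\theta_{jk}+\theta_{ki})$ to accuracy $s^{O(1)}\epsilon$. Hence it gives each $\theta_{ij}$ up to sign, with accuracy of the same form. Reversing the sign of $\theta_{ij}$ alone, or of the other two angles, changes the last cosine by
\[
2|\sin\theta_{ij}\sin(\theta_{jk}+\theta_{ki})|\ge s^{-O(1)}.
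\]
Testing four sign patterns thus fixes the relative signs in each triangle. Any two pairs of indices are linked by a chain of triangles, so only one global sign remains. It corresponds to complex conjugation. This proves both claims.
\end{proof}

\subsection{Removing Unknown Phases}

Let $\Pi_n$ be the projector onto the orthogonal complement of the range of $F_n$.

\begin{lemma}\label{lem:support}
With probability at least $1-\delta$,
\[
\min_{\alpha\in\C}\|(D_\psi-\alpha I)\widehat U\|_F\lesssim\kappa_n\|\Pi_nD_\psi\widehat U\|_F\qquad\text{for all }\psi\in\C^{2n}.
\]
Here $\kappa_n=\sqrt n$ if $r\ge C\log^2n$, and $\kappa_n=n^C$ otherwise.
\end{lemma}
\begin{proof}
See Appendix \ref{app:support}.
\end{proof}

Given an orthogonal projector $\tilde\Pi$ and a matrix $\tilde Z$ with rows $\tilde Z_k$, we call the following procedure \emph{synchronization}. Minimize
\[
\mathcal E(\Psi;\tilde\Pi,\tilde Z)=\Big(\sum_l\|\tilde\Pi D_{\psi_l}\tilde Z\|_F^2\Big)^{1/2}
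\]
over square matrices $\Psi$ with unit rows $\Psi_k$ and columns $\psi_l$. This is a semidefinite program in $\Psi\Psi^*$. Take a top right singular vector $h$ of $\diag(\|\tilde Z_k\|_2)\Psi$ and return $\hat D=\diag(\sgn(\Psi h))$. If $\tilde\Pi\tilde Z=0$, then $\hat D=I$ is a possible output.

Because the rows of $\Psi$ are unit vectors, any other pair $(\Pi,Z)$ satisfies
\begin{equation}\label{pert}
|\mathcal E(\Psi;\tilde\Pi,\tilde Z)-\mathcal E(\Psi;\Pi,Z)|\le\|\tilde Z-Z\|_F+\|\tilde\Pi-\Pi\|_F\|Z\| .
\end{equation}

\begin{lemma}\label{lem:sync}
Suppose that $\Pi Z=0$, and that for some $K\ge1$ we have $\min_\alpha\|(D_\psi-\alpha I)Z\|_F\le K\|\Pi D_\psi Z\|_F$ for all $\psi$. Let $e=\|D\tilde Z-Z\|_F+\|\tilde\Pi-\Pi\|_F\|Z\|$ for some $D$. Then the optimal value is at most $e$. Moreover, for every possible output $\hat D$ there is a unimodular $\omega$ such that
\[
\|(\hat DD^*-\omega I)Z\|_F+\|\hat D\tilde Z-\omega Z\|_F\lesssim Ke .
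\]
\end{lemma}

\begin{proof}
By equivariance we may take $D=I$. A matrix $\Psi$ with equal rows has value at most $e$, by \eqref{pert}. Hence a minimizer satisfies $\mathcal E(\Psi;\Pi,Z)\le2e$. Applying the hypothesis to each column of $\Psi$ gives a row vector $\alpha$ with
\[
\sum_k\|Z_k\|_2^2\,\|\Psi_k-\alpha\|_2^2\le4K^2e^2 .
\]
If $Ke>\|Z\|_F/100$, the claim is trivial. Otherwise $\|\alpha\|_2\ge0.98$, and $\diag(\|\tilde Z_k\|_2)\Psi$ is within $3Ke$ of the rank-one matrix with rows $\|Z_k\|_2\alpha$. It follows that $|\alpha h|\ge1/2$.

Take $\omega=\sgn(\alpha h)$. The inequality $|\sgn x-\sgn x'|\le2|x-x'|/|x'|$ gives $|\hat D_{kk}-\omega|\le4\|\Psi_k-\alpha\|_2$, and the claim follows.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Recovery of One Strip}

In this subsection $Z=M_1^\top=B\widehat U^\top\in\C^{s\times2n}$, with columns $z_k=Ba_k$. We condition on a matrix $B$ satisfying the lemmas above. A known set of at least $n/3$ of the vectors $a_k$ are independent standard complex Gaussians. We divide these columns into $\asymp n/n_0$ disjoint \emph{blocks} of size $n_0$, where $n_0$ is a large fixed power of $s$. A subscript $J$ denotes restriction to the block $J$.

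For a matrix $W$ of rank $r$, let $\cT(W)$ be the tangent space at $W$ of the manifold of rank-$r$ matrices. Let $\cG(W)=\{\ii(\Theta W+W\Theta')\}$. Call a block $J$ \emph{good} if the entries of $Z_J$ have moduli between $s^{-O(1)}$ and $s^{O(1)}$, if $\sigma_r(Z_J)\ge\sqrt{sn_0}/4$, and if
\begin{equation}\label{jac}
\|P_{\cG(Z_J)}^\perp H\|_F\lesssim\|\re(\overline{\sgn Z_J}\odot H)\|_F\qquad\text{for all }H\in\cT(Z_J).
\end{equation}
These conditions are invariant under conjugation and under $Z_J\mapsto DZ_JD'$.

\begin{lemma}\label{lem:blocks}
With probability at least $1-\delta$, at least half of the blocks are good.
\end{lemma}

\begin{proof}
The blocks are independent and their number is large. It suffices to show that each is good with probability at least $0.9$. The first two conditions are standard Gaussian estimates, as is the bound $\|\sum_{k\in J}a_ka_k^*\|\le4n_0$.

The form $Q_a$ has norm at most $\|a\|_2^2$ and acts on a space of real dimension at most $2sr$. For $n_0$ large, Chebyshev's inequality and \eqref{geo1} give
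\[
\sum_{k\in J}Q_{a_k}(\Delta)\gtrsim n_0\|\Delta\|_F^2\qquad\text{for all }\Delta\perp\mathcal N .
\]
Neither side of \eqref{jac} changes when an element of $\cG(Z_J)$ is added to $H$. We may therefore assume that $H$ has columns $\Delta a_k+g_k$, with $\Delta\perp\mathcal N$, $g_k\in\cU$ and $\im\langle z_k,g_k\rangle=0$.

Let $\rho$ be the right side of \eqref{jac}. Then $\sum_k\|\Delta a_k\|_2^2\le4n_0\|\Delta\|_F^2\lesssim\rho^2$. By \eqref{pr3} we also get $\sum_k\|g_k\|_2^2\lesssim\rho^2$. Thus $\|H\|_F\lesssim\rho$.
\end{proof}

We refine an approximation on a block by a chord iteration. Given data $Y_J$ and a starting matrix $W_0$ of rank $r$, put
\[
f(W)=\big(|W|,\,P_{\cG(W_0)}(W-W_0)\big),\qquad
LH=\big(\re(\overline{\sgn W_0}\odot H),\,P_{\cG(W_0)}H\big).
\]
Thus $L$ is the derivative of $f$ at $W_0$. Let $H_t$ minimize $\|f(W_t)+LH-(Y_J,0)\|_F$ over $H\in\cT(W_0)$. Let $W_{t+1}$ be a best rank-$r$ approximation of $W_t+H_t$.

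\begin{lemma}\label{lem:local}
There is $\beta_1=s^{-O(1)}$ with the following property. Let $J$ be good, let $W_0$ have rank at most $r$, and suppose that $d(W_0,Z_J)\le\beta_1$. Let $Z_*=DZ_JD'$ attain this distance. Then

$\mathrm{(I)}$ $d(W_0,Z_J)\lesssim\||W_0|-|Z_J|\|_F$.

$\mathrm{(II)}$ If $\nu_J:=\|Y_J-|Z_J|\|_F\le\beta_1$, then $\|W_t-Z_*\|_F\le C\nu_J+2^{-t}\|W_0-Z_*\|_F$ for all $t$.
\end{lemma}

\begin{proof}
Minimality gives $W_0-Z_*\perp\cG(Z_*)$. Every matrix $R$ is orthogonal to $\ii(\Theta R+R\Theta')$. Taking $R=W_0-Z_*$ and adding the two relations, we get $W_0-Z_*\perp\cG(W_0)$. Hence $f(Z_*)=(|Z_J|,0)$.

The space $\cG(W)$ is the entrywise product of $\ii W$ with a fixed real subspace. The first two conditions of goodness therefore show that $\sgn W$, $P_{\cG(W)}$ and $P_{\cT(W)}$ are $s^{O(1)}$-Lipschitz near $Z_*$. For small $\beta_1$, \eqref{jac} then gives
\begin{equation}\label{inj}
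\|H\|_F\lesssim\|LH\|_F\qquad\text{for all }H\in\cT(W_0).
\end{equation}

Let $W$ have rank $r$ and lie within $O(\beta_1)$ of $Z_*$. Put $R=Z_*-W$ and $R'=P_{\cT(W_0)}R$. The component of $R$ normal to $\cT(Z_*)$ is $O(\|R\|_F^2/\sigma_r(Z_*))$. Together with Taylor's theorem, this gives
\begin{equation}\label{taylor}
\|R-R'\|_F+\|f(W)+LR'-f(Z_*)\|_F\le s^{O(1)}\beta_1\|R\|_F .
\end{equation}
For $W=W_0$, inequalities \eqref{inj} and \eqref{taylor} give (I).

For $W=W_t$, compare $H_t$ with the competitor $R'$. This yields $\|L(H_t-R')\|_F\le2\nu_J+s^{O(1)}\beta_1\|R\|_F$. Hence
\[
\|W_t+H_t-Z_*\|_F\le C\nu_J+\tfrac14\|W_t-Z_*\|_F .
\]
Truncation to rank $r$ at most doubles the left side. By induction the iterates stay within $O(\beta_1)$ of $Z_*$, and (II) follows.
\end{proof}

\begin{prop}\label{prop:rigid}
There is $\beta=s^{-O(1)}$ such that the following holds on the preceding events. Let the columns of $W\in\C^{s\times2n}$ lie in an $r$-dimensional space $\cW$ with $d(\cW,\cU)\le\beta$. If $e:=\||W|-|Z|\|_F\le n^{1/4}$, then $d(W,Z)\lesssim e$.
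\end{prop}

\begin{proof}
Change the row phases of $W$ so that $\|P_\cW-P_\cU\|_F=d(\cW,\cU)$. Some good block $J$ has
\[
e_J:=\||W_J|-|Z_J|\|_F\lesssim e\sqrt{n_0/n}.
\]
Applying \eqref{pr1} to its columns gives $d(W_J,Z_J)\le Ce_J+s^{O(1)}\beta\le\beta_1$. Lemma \ref{lem:local} (I) improves this to $d(W_J,Z_J)\lesssim e_J$. Thus $\|P_\cW^\perp DZ_J\|_F\lesssim e_J$ for some $D$, and
\[
d(\cW,\cU)\lesssim\frac{e_J}{\sigma_r(Z_J)}\lesssim\frac e{\sqrt{sn}} .
\]
Now apply \eqref{pr1} to all $2n$ columns. Since $\|Z\|\lesssim\sqrt{sn}$, we obtain $d(W,Z)\lesssim e+d(\cW,\cU)\|Z\|\lesssim e$.
\end{proof}

\noindent\textbf{Strip algorithm.} The input is a matrix $Y\in\R^{s\times2n}$ with columns $y_k$, and an integer $T$.
\begin{enumerate}
\item Compute the empirical means, covariances and third central moments of the vectors $y_k\odot y_k$ over the independent columns. Halve the third moments and apply Lemma \ref{lem:gram} (II). Let $\cW_0$ be the top $r$-dimensional eigenspace of the result.
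\item For each block $J$, form $W_0$ from the columns $\Dec(\cW_0,y_k)$, $k\in J$, and run $T$ chord steps. Keep the column space $\cW_J$ of $W_T$ if $\|P_{\cW_J}-P_{\cW_0}\|_F\le\beta/2$. Skip any block on which a step is undefined.
\item For each kept space, form the matrix $W$ with columns $\Dec(\cW_J,y_k)$, $k\in[2n]$. Return the one that minimizes $\||W|-Y\|_F$.
\end{enumerate}

\begin{prop}\label{prop:strip}
With probability at least $1-O(\delta)$, the following holds for all $Y$, $T$ and $\nu$. If $\|Y-|Z|\|_F\le\nu$ and $2^{-T}\sqrt n\le\nu\le s$, then the output $W$ has rank at most $r$ and
\[
\min\{d(W,Z),\,d(W,\bar Z)\}\lesssim\nu .
\]
\end{prop}

\begin{proof}
Let $z=Ba$ with $a$ standard complex Gaussian, and let $\xi_i=|z_i|^2-\Sigma_{ii}$. Wick's formula gives
\[
\E\xi_i=0,\qquad\E\xi_i\xi_j=|\Sigma_{ij}|^2,\qquad\E\xi_i\xi_j\xi_k=2\re(\Sigma_{ij}\Sigma_{jk}\Sigma_{ki}).
\]
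By Chebyshev's inequality, the noiseless empirical moments are accurate to $s^{O(1)}n^{-1/2}$. By Markov's inequality, the average of $\|z_k\|_2^{10}$ over the independent columns is $s^{O(1)}$. Noise changes each raw moment by at most
\[
\frac Cn\sum_k\|y_k-|z_k|\|_2\,(\|z_k\|_2+s)^5\le s^{O(1)}n^{-1/2},
\]
by the Cauchy--Schwarz inequality. After conjugating $Z$ if necessary, Lemma \ref{lem:gram} and \eqref{sv} give $d(\cW_0,\cU)\le n^{-1/4}$.

Some good block $J$ has $\nu_J\lesssim\nu\sqrt{n_0/n}$. On this block, \eqref{pr2} gives $d(W_0,Z_J)\le s^{O(1)}n^{-1/4}$. By Lemma \ref{lem:local} (II), all iterates stay within $s^{O(1)}n^{-1/4}$ of $W_0$, so $\cW_J$ is kept. The same lemma gives
\[
d(\cW_J,\cU)\lesssim\frac{\nu_J+2^{-T}}{\sqrt{sn_0}}\lesssim\frac\nu{\sqrt{sn}} .
\]
By \eqref{pr2}, the corresponding candidate in step 3 has residual $O(\nu)$. The returned matrix has no larger residual, and its subspace is within $\beta$ of $\cU$ in the distance $d$. Proposition \ref{prop:rigid} completes the proof.
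\end{proof}

\subsection{Joining the Two Strips}

\begin{prop}\label{prop:join}
Assume \eqref{sv}, \eqref{geo2} for $A$, and Lemma \ref{lem:support} for both $\widehat U$ and $\widehat V$. Let $\tilde M_1,\tilde M_2$ have rank at most $r$, and suppose that
\[
\min\{d(\tilde M_j,M_j),\,d(\tilde M_j,\bar M_j)\}\le\nu\le cs,\qquad j=1,2 .
\]
Then every possible output $X$ of the three steps below satisfies $\|X\|_F\lesssim\|X_0\|_F$ and
\[
\dist(X,X_0)\lesssim\kappa\,\frac{\sqrt{nm}\,\nu}{\sqrt p}.
\]
\end{prop}

\begin{proof}
Replacing $X_0$ by $X_0^\#$ conjugates $\widehat U$ and $\widehat V$ up to row phases, and it preserves the hypotheses. We may thus assume that $\|\tilde M_1-D_1M_1D_2\|_F\le\nu$.

Let $D_1'$ be the restriction of $D_1$ to $I_s$, and put $G_1=D_1'GD_2$. Let $\tilde G_1$ and $\tilde G_2$ be the parts of $\tilde M_1$ and $\tilde M_2$ at the frequencies $I_s\times I_s$. Since $\sigma_r(G)\ge s/4$, the matrix $\tilde G_1$ has rank $r$. Put $\tilde\Pi=I-\tilde G_1\tilde G_1^+$ and $\Pi=I-G_1G_1^+$. The usual perturbation bounds for matrices of equal rank give
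\begin{equation}\label{pinv}
\|\tilde G_1^+\|\lesssim\frac1s,\qquad\|\tilde G_1^+-G_1^+\|_F\lesssim\frac\nu{s^2},\qquad\|\tilde\Pi-\Pi\|_F\lesssim\frac\nu s .
\end{equation}
Below, $\omega_0,\omega_1,\omega_2$ are unimodular scalars.

\emph{Step 1: align the strips.} Synchronize both $\tilde G_2$ and its conjugate against $\tilde\Pi$. Conjugate $\tilde M_2$ if the second optimal value is the smaller one, and let $\hat D$ be the output for the chosen orientation.

In one orientation we have $\|\tilde M_2-D_3M_2D_4\|_F\le\nu$, and the optimal value is $O(\nu)$. In the other, the second inequality of \eqref{geo2} and \eqref{pert} show that the value is at least $c'\|G\|_F-O(\nu)$, with $c'>0$ independent of $c$. As $\|G\|_F\gtrsim s$, the first orientation is chosen when $c$ is small.

By the first inequality of \eqref{geo2} and by \eqref{sv}, Lemma \ref{lem:sync} applies with $K\lesssim1$. It gives $\|(\hat DD_3-\omega_0D_1')G\|_F\lesssim\nu$. Therefore
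\begin{equation}\label{align}
\|(\hat DD_3-\omega_0D_1')M_2\|_F\lesssim\nu\sqrt{m/s}.
\end{equation}

\emph{Step 2: use the support.} Synchronize $\tilde M_1$ against $\Pi_n$ and $\tilde M_2^\top$ against $\Pi_m$. Apply the resulting phases, and call the new strips $\check M_1$ and $\check M_2$.

Since $A$ and $B$ are well conditioned, Lemma \ref{lem:support} verifies the hypothesis of Lemma \ref{lem:sync} with $K\lesssim\kappa_n$ and $K\lesssim\kappa_m$, respectively. Using also \eqref{align} and $\kappa_m\ge\sqrt m$, we obtain
\[
\|\check M_1-\omega_1M_1D_2\|_F\lesssim\kappa_n\nu,\qquad
\|\hat D\check M_2-\omega_2D_1'M_2\|_F\lesssim\kappa_m\nu .
\]

\emph{Step 3: complete the pattern.} Return
\[
X=\frac{F_n^*\check M\bar F_m}{4\sqrt{nm}},\qquad\text{where }\check M=\check M_1\tilde G_1^+\hat D\check M_2 .
\]
The exact factors satisfy $(M_1D_2)G_1^+(D_1'M_2)=M_1G^+M_2=M$. Changing phases does not change norms, so $\|\check M_1\|\lesssim\sqrt{ns}$ and $\|\check M_2\|\lesssim\sqrt{ms}$. Since $\check M$ has rank at most $r$, this gives $\|X\|_F\lesssim\sqrt{nmr}$.

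Replacing the three factors one at a time and using \eqref{pinv}, we get
\[
\dist(X,X_0)\le\tfrac12\|\check M-\omega_1\omega_2M\|_F
\lesssim\Big(\frac{\kappa_n}{\sqrt n}+\frac1{\sqrt s}+\frac{\kappa_m}{\sqrt m}\Big)\frac{\sqrt{nm}\,\nu}{\sqrt s}.
\]
The claim follows because $p\asymp(m+n)s$.
\end{proof}

\subsection{Proofs of the Theorems}

Theorem \ref{thm:ls} concerns arbitrary competitors, so we must exclude those whose column space is far from $\cU$. This is the only use of the corner.

\begin{lemma}\label{lem:corner}
Let $a_j$ (columns) and $b_i$ (rows), $i,j\in[q]$, be independent standard complex Gaussian vectors of length $r$, where $b_1,\dots,b_s$ are the rows of $B$. Put $Z^0=(b_ia_j)_{i,j\in[q]}$. With probability at least $1-O(\delta)$, the following holds for every $W^0$ of rank at most $r$ with $\||W^0|-|Z^0|\|_F\le s$. The first $s$ rows of $W^0$ form a matrix of rank $r$, and its column space $\cW$ satisfies
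\[
\min\{d(\cW,\cU),\,d(\cW,\bar\cU)\}\le\beta .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:corner}.
\end{proof}

\subsection*{A. Proof of Theorem \ref{thm:ls}}
\begin{proof}
Put $\tilde M=F_n\hat XF_m^\top/\sqrt{nm}$ and $\nu=2\|\eta\|_2/\sqrt{nm}$. On $\Omega$, the moduli of $\tilde M$ and $M$ differ by at most $\nu$ in $\ell_2$. By \eqref{sv} and the assumption on $\eta$, the number $\nu$ is at most a small constant times $s$.

Apply Lemma \ref{lem:corner} to the corner of $\tilde M^\top$. Since $\tilde M$ has rank at most $r$, the resulting space $\cW$ contains all columns of the transposed strip $\tilde M_1^\top$. Proposition \ref{prop:rigid} then gives $\min\{d(\tilde M_1,M_1),d(\tilde M_1,\bar M_1)\}\lesssim\nu$. The same argument applies to the other strip $\tilde M_2$.

Now apply Proposition \ref{prop:join} to these two strips. Here $\tilde G_1=\tilde G_2$, $\Pi_n\tilde M_1=0$ and $\Pi_m\tilde M_2^\top=0$. So no conjugation takes place, and the identity is a possible output of all three synchronizations. Because $\tilde G_1$ has rank $r$, we have $\tilde M_1\tilde G_1^+\tilde M_2=\tilde M$. Thus $\hat X$ itself is a possible output, and the bound follows.
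\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:lower}}
\begin{proof}
By symmetry assume $n\ge m$. Let $H$ be the antisymmetric $n\times n$ matrix with $H_{a+1,a}=1$, $H_{a,a+1}=-1$ and no other nonzero entries. For $0<t\le0.1$, put $X_1=e^{tH}X_0$. The matrix $e^{tH}$ is orthogonal, so $X_1$ has the same law and the same norm as $X_0$.

Let $f_k$ be the $k$-th row of $F_n$. Then $f_kH=\ii\phi_kf_k+\rho_k$, where $\phi_k=-2\sin(\pi k/n)$. The remainder $\rho_k$ comes from the two end points, so $\|\rho_k\|_2\le2$. Differentiating $e^{-\ii t\phi_k}f_ke^{tH}$ in $t$ gives
\[
\|f_ke^{tH}-e^{\ii t\phi_k}f_k\|_2\le2t .
\]
Hence $\E\||\cA(X_1)|-|\cA(X_0)|\|_2^2\le4t^2prm$.

Given $V$, the quantities $\|X_0\|_F^2$, $\|HX_0\|_F^2$, $\langle HX_0,X_0\rangle$ and $\langle X_0^\#,X_0\rangle$ are Gaussian quadratic forms in $U$. After division by $n\|V\|_F^2$, their means are $1$, $2-2/n$, $0$ and $O(1/n)$, and their variances are $O(1/n)$. Also $\|V\|_F^2\gtrsim mr$ with probability at least $0.99$. So with probability at least $0.9$,
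\begin{gather*}
\||\cA(X_1)|-|\cA(X_0)|\|_2\le Ct\sqrt{p/n}\,\|X_0\|_F,\qquad\|HX_0\|_F\ge1.3\|X_0\|_F,\\
|\langle HX_0,X_0\rangle|+|\langle X_0^\#,X_0\rangle|\le0.1\|X_0\|_F^2 .
\end{gather*}
Since $\|e^{tH}-I-tH\|\le2t^2$, the last two bounds give $\dist(X_1,X_0)\ge t\|X_0\|_F$.

Choose $t=c\varepsilon\sqrt{m+n}$. On this event, $y=|\cA(X_0)|$ is an admissible observation for both $X_0$ and $X_1$. The estimator must err by at least $t\|X_0\|_F/2$ for one of them. The two images have the same law, so the set of images that admit such an error has probability at least $0.45$.
\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:alg}}
\begin{proof}
Take $T=\lceil C\log((m+n)/\tau)\rceil$. Run the strip algorithm on both strips of $y/\sqrt{nm}$, and join the results as in Proposition \ref{prop:join}. Return zero if the procedure is undefined, or if its result has Frobenius norm larger than $C\|y\|_2/\sqrt p$. All steps take polynomial time.

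Put $\nu=\|\eta\|_2/\sqrt{nm}+2^{-T}\sqrt{m+n}$. Suppose first that $\nu\le cs$. Then Propositions \ref{prop:strip} and \ref{prop:join} give the stated error. The result is not replaced by zero, because $\|y\|_2\asymp\sqrt p\|X_0\|_F$ by \eqref{sv}.

If instead $\nu>cs$, then $\|X_0\|_F\lesssim\|\eta\|_2/\sqrt s\lesssim\kappa\|\eta\|_2/\sqrt p$. The output always satisfies $\|\hat X\|_F\lesssim\|X_0\|_F+\|\eta\|_2/\sqrt p$, so the bound holds in this case too.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}

\begin{proof}
\emph{Case 1: $r>C_0$.} In this case $s<r^2$, and no constant below depends on $C_0$. Put $\hat b_i=b_i/\|b_i\|_2$ and $\rho_{ij}=\hat b_i\hat b_j^*$. Consider the Hermitian matrices
\[
K^{(1)}=(r|\rho_{ij}|^2-1)_{ij},\qquad K^{(2)}=(r\rho_{ij}^2)_{ij},\qquad K^{(3)}=(r|\rho_{ij}|^3)_{ij}.
\]
We claim that for any $\gamma>0$, if $C_0$ is large enough, then with probability at least $1-\delta/2$,
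\begin{equation}\label{kern}
r/2\le\|b_i\|_2^2\le2r\quad(i\in[s]),\qquad\|K^{(l)}\|\le\gamma s\quad(l=1,2,3).
\end{equation}

The bounds on $\|b_i\|_2$ follow from a union bound, as does $|\rho_{ij}|\lesssim\sqrt{\log r/r}$ for $i\ne j$. Each of the three diagonals is at most $r=s/C_0$. The bound for $K^{(3)}$ now follows from its row sums.

The other two matrices are Gram matrices $r\langle\varphi_i,\varphi_j\rangle$, with $\varphi_i=\hat b_i^*\hat b_i-I/r$ and $\varphi_i=\hat b_i^\top\hat b_i$, respectively. By unitary invariance, the second moment operator of $\varphi_i$ is a multiple of the identity on the traceless, respectively symmetric, matrices. Its trace is at most one, and these spaces have dimension at least $r^2/2$. Hence
\[
\E K_{12}K_{23}K_{34}K_{41}\le r^4(2/r^2)^3=8/r^2 .
\]
The off-diagonal entries have bounded fourth moments. So the off-diagonal part $K'$ satisfies $\E\tr K'^4\le Cs^3+8s^4/r^2$. Markov's inequality proves \eqref{kern}.

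In particular,
\begin{equation}\label{traceless}
\Big\|\sum_ix_i\hat b_i^*\hat b_i\Big\|_F^2\le\frac{\gamma s}r\|x\|_2^2\qquad\text{whenever }\sum_ix_i=0 .
\end{equation}

To prove \eqref{geo2}, subtract a constant from $\psi$ so that the numbers $x_i=\psi_i\|b_i\|_2^2$ sum to zero. Then
\[
\|P_\cU D_\psi B\|_F^2\le\frac4s\|B^*D_\psi B\|_F^2\le8\gamma\|D_\psi B\|_F^2 .
\]
This gives the first inequality. The second follows in the same way from the bound on $K^{(2)}$, with no subtraction.

To prove \eqref{geo1}, note that $\Delta\perp\mathcal N$ means that $B^*\Delta=0$ and that every $\Delta_ib_i^*$ is real. Write $\Delta_i=\alpha_i\hat b_i+\Delta_i'$ with $\alpha_i\in\R$ and $\Delta_i'b_i^*=0$. Put
\[
\zeta_i=\hat b_ia,\qquad\sigma_i=\sgn\zeta_i,\qquad w=\re(\bar\sigma\odot\Delta a).
\]
Since $\Delta_i'a$ is independent of $\zeta_i$, we have
\[
\E\|w\|_2^2=\sum_i\big(\alpha_i^2+\tfrac12\|\Delta_i'\|_2^2\big)\ge\tfrac12\|\Delta\|_F^2 .
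\]
Moreover $Q_a(\Delta)=\|w\|_2^2-\|w'\|_2^2$, where $w'$ is the projection of $w$ onto $\{\re(\bar\sigma\odot g):g\in\cU\}$.

The direction $g=\ii Ba$ contributes nothing to this space, and $\langle w,\re(\bar\sigma\odot g)\rangle=\re\langle\sigma\odot w,g\rangle$. Hence \eqref{pr3} gives
\[
\|w'\|_2^2\lesssim\|P_\cU(\sigma\odot w)\|_2^2\lesssim\frac1s\|B^*(\sigma\odot w)\|_2^2 .
\]
Now
\[
2\sigma_iw_i=\Delta_ia+\alpha_i\zeta_i+f_i,\qquad f_i=\sigma_i^2\,\overline{\Delta_i'a}.
\]
The first term is annihilated by $B^*$. For the second, we have $\sum_i\alpha_i\|b_i\|_2=\tr(B^*\Delta)=0$. So \eqref{traceless} gives $\E\|\sum_ib_i^*\alpha_i\zeta_i\|_2^2\le2\gamma s\sum_i\alpha_i^2$.

For the third term we use the complex Wiener--It\^o decomposition \cite{Ito}. It identifies the square integrable functions of $a$ isometrically with $\bigoplus_{k,l}\mathrm{Sym}^k(\C^r)\otimes\overline{\mathrm{Sym}^l(\C^r)}$. Under this identification, Wick products of linear forms correspond to multiples of symmetric tensor products.

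The function $\sigma_i^2$ of $\zeta_i$ has angular frequency two. It is therefore a series in the Wick products $:\!\zeta_i^{l+2}\bar\zeta_i^{\,l}\!:$ with $l\ge0$. Because $\Delta_i'a$ is independent of $\zeta_i$, the components of $f_i$ have the form $\hat b_i^{\otimes(l+2)}\otimes\tau_{il}$, where $\sum_l\|\tau_{il}\|^2=\E|f_i|^2=\|\Delta_i'\|_2^2$. Consequently
\[
|\E f_i\bar f_j|\le\sum_l|\rho_{ij}|^{l+2}\|\tau_{il}\|\|\tau_{jl}\|\le|\rho_{ij}|^2\|\Delta_i'\|_2\|\Delta_j'\|_2 .
\]
It follows that
\[
\E\Big\|\sum_ib_i^*f_i\Big\|_2^2\le2\sum_{i,j}K^{(3)}_{ij}\|\Delta_i'\|_2\|\Delta_j'\|_2\le2\gamma s\sum_i\|\Delta_i'\|_2^2 .
\]
Altogether $\E Q_a(\Delta)\ge(\frac12-C\gamma)\|\Delta\|_F^2$. Choosing $\gamma$ small proves \eqref{geo1} and fixes $C_0$.

\medskip
\emph{Case 2: $2\le r\le C_0$.} Now $s\ge r^2$, and there are only finitely many values of $r$. It suffices to show that each inequality holds almost surely with some positive constant. We may then take a quantile of that constant.

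If $D_\psi B=BN$, then at least $r+1$ rows in general position are left eigenvectors of $N$. So $N$ is scalar, which proves the first part of \eqref{geo2}.

If $D_\psi\bar B=BN$, then $b_iN\wedge\bar b_i=0$ for all $i$. For fixed $N\ne0$, the polynomial $bN\wedge\bar b$ is nonzero because $r\ge2$. Each new row therefore almost surely lowers the dimension of the space of admissible $N$, as long as this dimension is positive. After $r^2$ rows we get $N=0$. This proves the second part.

Finally, suppose that $\E Q_a(\Delta)=0$. For almost every $a$ there is a vector $v$ such that
\[
b_i(va^*+av^*)b_i^*=-\Delta_iaa^*b_i^*-b_iaa^*\Delta_i^*\qquad(i\in[s]).
\]
The map $H\mapsto(b_iHb_i^*)_i$ is almost surely injective on $\C^{r\times r}$. Hence $va^*+av^*=\Lambda(aa^*)$ for a fixed complex linear map $\Lambda$ that preserves Hermitian matrices.

For antisymmetric matrices $\Xi,\Xi'$, it follows that $(\Xi a)^\top\Lambda(a\bar a^\top)\,\Xi'\bar a=0$. This is a polynomial identity in $(a,\bar a)$, so $\bar a$ may be replaced by an independent vector $a'$. Thus
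\[
x^\top\Lambda(aa'^\top)x'=0\qquad\text{whenever }x^\top a=x'^\top a'=0 .
\]
The left side is a bilinear form in $(ax^\top,a'x'^\top)$. Traceless rank-one matrices span the traceless matrices, so the form vanishes on all pairs of traceless matrices. It therefore equals $(x^\top Na)(x'^\top a')+(x^\top a)(x'^\top N'a')$ for some $N,N'$. That is, $\Lambda(H)=NH+HN'^\top$.

Taking Hermitian parts, we may assume that $N'^\top=N^*$. Then $\re\big(\overline{b_ia}\,(\Delta_i+b_iN)a\big)=0$ for all $a$. This forces $\Delta_i+b_iN\in\ii\R b_i$, so $\Delta\in\mathcal N$.
\end{proof}

\section{Proof of Lemma \ref{lem:support}}\label{app:support}

\begin{proof}
Extend the columns $u_l$ of $U$ by zero to $\mathbb Z_{2n}$. Multiplication by $\psi$ corresponds to cyclic convolution with some $h$. The projector $\Pi_n$ corresponds to restriction to $S=\mathbb Z_{2n}\setminus[n]$. Let $e_0$ be the unit impulse at zero. We must show that
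\begin{equation}\label{time}
\min_\alpha\|(h-\alpha e_0)*U\|_F\lesssim\kappa_n\|1_S(h*U)\|_F\qquad\text{for all }h .
\end{equation}

\emph{Case 1: $r\ge C\log^2n$.} Let $|t|$ be the cyclic distance from $t$ to $0$, and put $x_t=\sqrt{|t|}\,h_t$ for $t\ne0$. Then $1_S(h*u)=\sum_{a\in[n]}u(a)K_ax$, where
\[
(K_ax)_j=\frac{x_{j-a}}{\sqrt{|j-a|}},\qquad j\in S .
\]
Exactly $|t|$ indices $a\in[n]$ satisfy $a+t\in S$. So $\sum_aK_a^*K_a=I$. The matrix $\sum_aK_aK_a^*$ is diagonal, with entries $\sum_a|j-a|^{-1}\lesssim\log n$.

Put $\Gamma_l=\sum_au_l(a)K_a$ and $Y_l=\Gamma_l^*\Gamma_l$. Then $\E Y_l=I$. Wick's formula gives
\[
\E Y_l^2\preceq I+2\sum_{a,b}K_a^*K_bK_b^*K_a\preceq vI,\qquad v\lesssim\log n .
\]
The factor two covers the extra pairing $\sum_{a,b}(K_a^*K_b)^2$ of the real case, by the Cauchy--Schwarz inequality.

Since $Y_l\succeq0$, we have $\E e^{-\theta Y_l}\preceq(1-\theta+\theta^2v/2)I$ for $\theta>0$. The matrix Laplace bound \cite[Theorem 3.6]{Tropp}, with $\theta=1/(2v)$, gives
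\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_lY_l\Big)\le\frac r2\Big)
\le e^{\theta r/2}\tr\exp\Big(\sum_l\log\E e^{-\theta Y_l}\Big)\le2ne^{-r/(8v)} .
\]
Outside this event, $\|1_S(h*U)\|_F^2\ge\frac r2\sum_{t\ne0}|h_t|^2$.

With high probability every row of $F_nU$ has squared norm $O(nr)$. Then $\|(h-h_0e_0)*U\|_F^2\lesssim nr\sum_{t\ne0}|h_t|^2$. This proves \eqref{time} with $\kappa_n=\sqrt n$.

\medskip
\emph{Case 2: any $r\ge2$.} Regard $u=(u_1,u_2)$ as a pair of polynomials of degree less than $n$. With high probability, $\|u(z)\|_2\le Cn$ and $\|u'(z)\|_2\le Cn^2$ on the closed unit disc. We first show that, with probability $1-O(1/n)$,
\begin{equation}\label{nozero}
\|u(z)\|_2\ge\mu:=n^{-5}\qquad\text{for }|z|\le1 .
\end{equation}
If this fails, then $\|u\|_2\le2\mu$ on a subset of the disc of area at least $c\mu^2/n^4$. Conditioning on all but the first two coefficients gives
\[
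\mathbb P(|u_l(z)|\le2\mu)\le C\min\{\mu,\ \mu^2/|\im z|\}.
\]
By independence of $u_1$ and $u_2$, the expected area of this subset is $O(\mu^3)$. Markov's inequality proves \eqref{nozero}. The same bounds hold for the reversed pair $u^\#(z)=z^{n-1}\overline{u(1/\bar z)}$.

We use Carleson's corona theorem in the following form \cite[Chapter VIII]{Garnett}. If $f_1,f_2$ are analytic and $\epsilon\le|f_1|+|f_2|\le1$ on the disc, then $g_1f_1+g_2f_2=1$ for some analytic $g_1,g_2$ bounded by $C\epsilon^{-C}$. In our setting this gives $g_1u_1+g_2u_2=1$ with $\|g_l\|_\infty\le n^{O(1)}$.

Write $h*u_l=w_l+\rho_l$, where $w_l$ is supported on $[n]$ and $\rho_l$ on $S$. Let $e=\|\rho_1\|_2+\|\rho_2\|_2$. From $u_1*(h*u_2)=u_2*(h*u_1)$ we get
\[
u_1*w_2-u_2*w_1=u_2*\rho_1-u_1*\rho_2 .
\]
The left side has no wrap-around. Hence the polynomial $f=u_1w_2-u_2w_1$ has norm at most $Cne$ in $L^2$ of the unit circle.

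Put $w=(w_1,w_2)$ and $\phi=g_1w_1+g_2w_2$. Then $w-\phi u=(-g_2f,\,g_1f)$, so $\|w-\phi u\|_{L^2}\le n^{O(1)}e$. The same argument for $u^\#$ and $w^\#$ gives an analytic $\chi$ with $\|w-\bar\chi u\|_{L^2}\le n^{O(1)}e$. The function $\bar\chi$ has no positive frequencies. By \eqref{nozero},
\[
\|\phi-\phi(0)\|_{L^2}\le\|\phi-\bar\chi\|_{L^2}\le n^{O(1)}e .
\]
With $\alpha=\phi(0)$, we conclude that $\|(h-\alpha e_0)*u\|_F\le n^{O(1)}e$. Using \eqref{nozero} at the grid frequencies gives $\|h-\alpha e_0\|_2\le n^{O(1)}e$. The rows of $F_nU$ have norm $n^{O(1)}$, so \eqref{time} follows.
\end{proof}

\section{Proof of Lemma \ref{lem:corner}}\label{app:corner}

\begin{proof}
In this proof $\Gamma$ stands for a factor $(s\log q)^{O(1)}$ that may change from line to line. We write $x\approx x'$ when $\|x-x'\|\le\Gamma q^{-1/2}$.

We work on the event of Lemma \ref{lem:gram}, intersected with the following three events.
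\begin{itemize}
\item All $\|a_j\|_2$ and $\|b_i\|_2$ are at most $\Gamma$.
\item $\frac1q\sum_ja_ja_j^*\approx I$.
\item For every polynomial $f$ of degree at most four on $\C^r=\R^{2r}$, the averages of $|f|^2$ over the $a_j$ and over the $b_i$ are at least $\frac12\E|f|^2$.
\end{itemize}
The last event has high probability by Chebyshev's inequality for the empirical Gram matrix of the $s^{O(1)}$ Hermite polynomials involved.

\emph{Step 1: a linear map.} Factor $W^0_{ij}=w_ig_j$ with rows $w_i$ and columns $g_j$ such that $\frac1q\sum_jg_jg_j^*=I_r$. Let $\Phi_w,\Phi_g,\Phi_b,\Phi_a\in\R^{q\times r^2}$ have as rows the coordinates of $w_i^*w_i$, $g_jg_j^*$, $b_i^*b_i$ and $a_ja_j^*$ in an orthonormal basis of the Hermitian matrices. Then
\[
E:=\Phi_w\Phi_g^\top-\Phi_b\Phi_a^\top=|W^0|^2-|Z^0|^2,\qquad\|E\|_F\le\Gamma .
\]
Since $\E(a^*Ha)^2\ge\|H\|_F^2$ for Hermitian $H$, both $\Phi_a$ and $\Phi_b$ have least singular value at least $\sqrt{q/2}$. Hence $\sigma_{r^2}(\Phi_w\Phi_g^\top)\ge q/4$.

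Averaging the $i$-th row of $E$ gives $\|w_i\|_2^2\approx\|b_i\|_2^2$. So $\|\Phi_w\|\le\Gamma\sqrt q$, and therefore $\sigma_{r^2}(\Phi_g)\ge\sqrt q/\Gamma$. Put $N=\Phi_a^\top(\Phi_g^\top)^+$. Then $\|N\|\le\Gamma$, and
\[
\Phi_w-\Phi_bN=E(\Phi_g^\top)^+,\qquad
\Phi_b(N\Phi_g^\top-\Phi_a^\top)=E\big(I-(\Phi_g^\top)^+\Phi_g^\top\big).
\]
Thus $\Phi_w\approx\Phi_bN$ and $\Phi_gN^\top\approx\Phi_a$.

The second relation shows that $N$ is invertible, that $\max_j\|g_j\|_2^2\le\Gamma\|N^{-1}\|$, and that $\sum_j\|g_j\|_2^4\ge\frac q4\|N^{-1}\|^2$. Since $\sum_j\|g_j\|_2^2=qr$, we get $\|N^{-1}\|\le\Gamma$. We have found a linear map $\Lambda$ of the Hermitian matrices with
\[
\|\Lambda\|,\ \|\Lambda^{-1}\|\le\Gamma,\qquad\Lambda(b_i^*b_i)\approx w_i^*w_i\quad(i\in[q]).
\]

\emph{Step 2: projectors are preserved.} The polynomials
\[
\Lambda(b^*b)^2-\|b\|_2^2\,\Lambda(b^*b)\qquad\text{and}\qquad\tr\Lambda(b^*b)-\|b\|_2^2
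\]
have degree at most four and are $\approx0$ at every $b_i$. Their Gaussian $L^2$ norms are therefore $\approx0$. Expanding in Hermite polynomials shows that they are $\approx0$ on the whole unit sphere. So $\Lambda$ maps every rank-one orthogonal projector to within $\Gamma q^{-1/2}$ of another one.

\emph{Step 3: orthogonality is preserved.} Let $\pi,\pi'$ be rank-one projectors with $\pi\pi'=0$. Choose rank-one projectors $P\approx\Lambda(\pi)$ and $P'\approx\Lambda(\pi')$, and put $\lambda=\|PP'\|$. The bound on $\Lambda^{-1}$ gives $1-\lambda\ge1/\Gamma$.

The rank-one projectors in the range of $\pi+\pi'$ have the form $\frac12(\pi+\pi')+S_0(\xi)$. Here $\xi\in\R^3$ is a unit vector, $S_0$ is linear, and $\|S_0(\xi)\|_F=1/\sqrt2$. Put $R=\frac12(P+P')$ and $S=\Lambda(S_0(\xi))$. By Step 2 we have $(R\pm S)^2\approx R\pm S$, and hence
\[
RS+SR-S\approx0 .
\]
The eigenvalues of $R$ are $\frac{1+\lambda}2,\frac{1-\lambda}2,0,\dots,0$. In an eigenbasis of $R$, the map $S\mapsto RS+SR-S$ multiplies each entry by a scalar. Except at positions $(1,2)$ and $(2,1)$, this scalar has modulus at least $\min\{\lambda,\frac{1-\lambda}2\}$.

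The condition $S_{12}=0$ amounts to two real linear equations in $\xi$, so some unit vector $\xi$ satisfies it. For this $\xi$ we still have $\|S\|_F\ge1/\Gamma$. It follows that $\lambda\approx0$.

\emph{Step 4: conclusion.} By Steps 2 and 3 and the spectral theorem, $\tr\Lambda(H)^l\approx\tr H^l$ for $l=1,2,3$ and all Hermitian $H$ with $\|H\|\le\Gamma$. Polarize these relations and evaluate them at the matrices $b_i^*b_i$. This gives $\iota(\Sigma')\approx\iota(BB^*)$ for $\Sigma'=(w_iw_j^*)_{i,j\le s}$.

By Lemma \ref{lem:gram} (I), the matrix $\Sigma'$ is within $\Gamma q^{-1/2}$ of some $DBB^*D^*$ or of its conjugate. Since $\Sigma'$ has rank at most $r$, \eqref{sv} shows that its range has dimension $r$. This range is within $\beta$ of $\cU$ or of $\bar\cU$ in the distance $d$. It equals $\cW$, because the $g_j$ span $\C^r$.
\end{proof}

\end{document}
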